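# OPTIMAL RATES FOR TWO-LEVEL QUANTILE REGRESSION COEFFICIENT FUNCTIONS: THE ROLE OF THE ENDPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frumento, Bottai and Fernández-Val model longitudinal data by two parametric quantile functions, and give an estimator with rates $\sqrt{NT}$ at level 1 and $\sqrt N$ at level 2. We determine how far these rates can be improved. We assume a correctly specified model, a compact convex parameter set, bounded covariates, and bounded densities with power-type ends or light tails. For $T\ge3$ and $N\ge C\log T$, we obtain the minimax risk of every linear functional of the parameters up to constants, and one estimator attains all these risks. No rate exceeds $T\sqrt{N\log N}$, and the linear-slope model with uniform errors reaches this bound. Optimal rates at level 2 include $\min(N,N^{1/2}T^{1/4})$. The results follow from matching bounds on the Hellinger distance between two such models, uniform in $T$.

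*Keywords:* Longitudinal quantile regression, minimax lower bound, parameter-dependent support, incidental parameters, Hellinger distance.

## 1. INTRODUCTION

Quantile regression coefficients can be described by a few basis functions of the order of the quantile (Frumento and Bottai, 2016). Frumento, Bottai and Fernández-Val (2020), hereafter FBF, apply this idea to $N$ subjects observed $T$ times. They use one quantile function for the within-subject response and another for the individual effects. Their rates, $\sqrt{NT}$ and $\sqrt N$, are those of regular panel models (Hahn and Newey, 2004). However, many of the bases they recommend, including those of both their simulations, give a support whose endpoints depend on the parameters.

For $n$ independent observations, such models are well understood. A jump in the density is located at rate $n$, a linear zero at rate $\sqrt{n\log n}$, and other power-type ends at related rates (Woodroofe, 1972; Ibragimov and Has'minskii, 1981). Regression versions were studied by Smith (1994), Hirano and Porter (2003), and Chernozhukov and Hong (2004).

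With longitudinal data, each level blurs the endpoints of the other by an amount that depends on $T$. Goldenshluger and Tsybakov (2004) studied an endpoint observed through noise of fixed size. Jochmans and Weidner (2018) and Morozov (2022) gave conditions on $N$ and $T$ for inference on central and extreme quantiles of noisily estimated effects. Zhang (2026) obtained rates for stochastic frontier panels with Gaussian noise and fixed $T$. We know of no earlier result giving the optimal rates jointly in $N$ and $T$ when either level, or both, may have singular endpoints.

In this paper we derive these rates, under the conditions of Assumption 1 and for $N\ge C\log T$. The rates of FBF cannot be improved when all ends are regular. Otherwise, the values of the coefficient functions at the singular ends can be estimated faster, and so can any quantity that these values determine. Depending on the basis, this includes entire constant-slope and linear-slope coefficient functions.

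Section 2 describes the model, and Section 3 gives the distance between two models. Section 4 presents the lower bound and an estimator that attains it. Section 5 contains examples, and Section 6 concludes. Proofs are in Appendices A and B.

## 2. THE MODEL

### 2.1 Regular and singular ends

The model of FBF is
$$Y_{it}=x_{it}^{\top}\beta(U_{it})+z_i^{\top}\gamma(V_i),\qquad \beta(u)=\theta\,\boldsymbol b(u),\quad\gamma(v)=\phi\,\boldsymbol c(v).$$
The bases $\boldsymbol b,\boldsymbol c$ are known. The $U_{it}$ and $V_i$ are independent $U(0,1)$ variables, independent of the covariates.

We write $x_{it}=(z_i,w_{it})$ and $\beta=(\beta_z,\beta_w)$, where $w_{it}$ is time-varying. The parameter $\xi=(\theta,\phi)$ lies in a compact convex set $\Xi$. This set may have empty interior, so zero restrictions can exclude a component of $z_i$ from either level.

**Assumption 1.** For a constant $C_0$ that does not depend on $N$ or $T$:

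(i) $T\ge3$. The vectors $X_i=(z_i,w_{i1},\dots,w_{iT})$ are i.i.d., with a law free of $\xi$, and $x_{it}$ lies in a fixed bounded set $\mathcal X$. Let $\Sigma_i=T^{-1}\sum_t(w_{it}-\bar w_i)(w_{it}-\bar w_i)^\top$. The eigenvalues of $\mathrm Ez_iz_i^\top$ and $\mathrm E\Sigma_i$ are at least $1/C_0$.

(ii) $\boldsymbol b$ is twice continuously differentiable on $(0,1)$. There is a continuous $q>0$ on $(0,1)$, with $\ell(u):=u(1-u)q(u)\le C_0$, such that
$$|\boldsymbol b'|\le C_0q,\qquad|\boldsymbol b''|\le \frac{C_0q}{u(1-u)},\qquad Q'\ge q/C_0$$
for every $Q=x^\top\theta\boldsymbol b$ with $x\in\mathcal X$ and $\xi\in\Xi$.

(iii) The lower end is of one of two types. It is *regular* if $\ell(u)\ge u^{\nu}/C_0$ on $(0,1/2]$ for some $\nu<1/2$. It is *singular with exponent* $\kappa\in[1,2]$ if $1/C_0\le\ell(u)/u^{1/\kappa}\le C_0$ and $Q''\le C_0$ on $(0,1/2]$. The upper end is also of one of these types, defined through $\ell(1-u)$ and $-Q(1-u)$.

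(iv) Conditions (ii) and (iii) hold for $\boldsymbol c$ and $z^\top\phi\boldsymbol c$, with their own $q$ and their own types of ends.

At distance $y$ from a singular endpoint, the density is of order $y^{\kappa-1}$. We call an end with $\kappa=1$ a *jump*. Polynomial and trigonometric bases give two jumps, and $-\log(1-u)$ gives one. A leading term $u^{1/\kappa}$ gives a singular end if $1\le\kappa\le2$ and a regular end if $\kappa>2$. Normal and logistic ends are regular.

The symbols $c,C,\lesssim,\asymp$ involve constants that depend only on $\Xi$, $\mathcal X$, the bases and the quantities in Assumption 1. They never depend on $N$ or $T$.

### 2.2 Anchored coefficient functions

If level 1 has a singular end, let $u_*\in\{0,1\}$ be one with the smallest exponent $\kappa_*$. Otherwise let $u_*=1/2$. We call $u_*$ the *anchor*, and put
$$\tilde\beta(u)=\beta(u)-(\beta_z(u_*),0),\qquad\tilde\gamma(v)=\gamma(v)+\beta_z(u_*).$$
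These functions generate the same data as $\beta$ and $\gamma$. The precision with which a subject's observations locate its effect is
$$\rho=\begin{cases}T^{-1/\kappa_*}&\text{if }\kappa_*<2,\\(T\log T)^{-1/2}&\text{if }\kappa_*=2,\\T^{-1/2}&\text{if both level-1 ends are regular.}\end{cases}$$

We index the singular ends, at most four, by $k$. End $k$ has exponent $\kappa_k$, and $\lambda_k(\xi)$ is the value of $\tilde\beta$ or $\tilde\gamma$ there. We set $n_k=T$ at level 1 and $n_k=1$ at level 2.

Three pairs of ends *face* each other: the two level-1 ends, the two lower ends, and the two upper ends. If $k$ is a jump, let $m_k$ be the sum of $n_{k'}$ over the jumps $k'$ that face it. Otherwise let $m_k=0$. Note that $m_k>0$ implies $\rho=1/T$.

## 3. THE DISTANCE BETWEEN TWO MODELS

Let $J_k(r)=r^{\kappa_k-2}$ if $\kappa_k<2$, and $J_k(r)=\log(1+1/r)$ if $\kappa_k=2$. Define $\omega_k(0)=0$ and
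$$\omega_k(h)=n_kh^2\{J_k(h+\rho)+m_k\log(1+\rho/h)\}.$$
Then $\omega_k(h)/h$ is increasing and $\omega_k(h)/h^2$ is decreasing.

For $\Delta=\xi'-\xi$, let $\Delta\tilde\beta$ and $\Delta\tilde\gamma$ be the changes in the anchored functions. Denote their $L^2(0,1)$ norms by $\delta_\beta$ and $\delta_\gamma$, and put $h_k=|\lambda_k(\Delta)|$. Let $P_\xi$ be the law of one subject's data, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Theorem 1.** *Under Assumption 1, for all $\xi,\xi'\in\Xi$,*
$$H^2(P_\xi,P_{\xi'})\asymp\min\Big\{1,\;T\delta_\beta^2+\delta_\gamma^2+\sum_k\omega_k(h_k)\Big\}.$$

The first two terms are those of a regular model. The term $J_k$ is the information in an endpoint seen at resolution $\rho$.

The logarithm has a different source. If two ends face each other, the sum of the distances of two latent variables from them is observable, given the parameters. When both ends are jumps, the density of this sum vanishes linearly at zero, which is the borderline case of Woodroofe (1972). Two jumps that do not face each other give no logarithm.

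## 4. THE ESTIMATOR AND ITS OPTIMALITY

Let $\epsilon_k$ solve $N\omega_k(\epsilon_k)=1$. Treating $\epsilon_k\ge\rho$ and $\epsilon_k<\rho$ separately gives
$$\epsilon_k\asymp\begin{cases}(Nn_k)^{-1/\kappa_k}+\big[Nn_k\{\rho^{\kappa_k-2}+m_k\log(1+Nn_k\rho)\}\big]^{-1/2},&\kappa_k<2,\\[3pt]\big[Nn_k\log\{1+\min(Nn_k,T)\}\big]^{-1/2},&\kappa_k=2.\end{cases}\tag{1}$$
For a linear functional $\psi$ of $\xi$, such as a coefficient at a given quantile, define
$$\|\Delta\|_{N,T}=\max\Big\{\sqrt{NT}\,\delta_\beta,\ \sqrt N\,\delta_\gamma,\ \max_kh_k/\epsilon_k\Big\},$$
$$r_{N,T}(\psi)=\sup\{|\psi(\Delta)|:\Delta\in\Xi-\Xi,\ \|\Delta\|_{N,T}\le1\}.$$

Our estimator $\hat\xi$ is the posterior mean under the uniform prior on $\Xi$, taken within its affine hull. The likelihood of each subject is a one-dimensional integral over $V_i$.

**Theorem 2.** *Under Assumption 1 there are constants $c,C>0$ such that the following hold for every linear $\psi$.*

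*(i) For every $N\ge1$ and every estimator $\hat\psi$,*
$$\sup_{\xi\in\Xi}\mathrm E_\xi\{\hat\psi-\psi(\xi)\}^2\ge c\,r_{N,T}(\psi)^2.$$

*(ii) If $N\ge C\log T$,*
$$\sup_{\xi\in\Xi}\mathrm E_\xi\{\psi(\hat\xi)-\psi(\xi)\}^2\le C\,r_{N,T}(\psi)^2.$$

There is no upper restriction on $N$, so fixed $T$ is covered.

The theorem also shows when no improvement is possible. Suppose some $\Delta\in\Xi-\Xi$ changes $\psi$ but none of the $\lambda_k$. Then $r_{N,T}(\psi)$ is at least of order $(NT)^{-1/2}$. If that $\Delta$ also leaves $\tilde\beta$ unchanged, it is at least of order $N^{-1/2}$. In particular, a free constant in $\beta_z$ behaves as a level-2 parameter, and the rate $\sqrt{NT}$ should be read as a rate for $\tilde\beta$.

**Corollary 1.** *Under Assumption 1, if a linear $\psi$ is not constant on $\Xi$, its minimax root mean squared error is at least $c_\psi/\{T\sqrt{N\log(1+N)}\}$ for some $c_\psi>0$.*

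Indeed, (1) and $\rho\ge1/T$ give $\|\Delta\|_{N,T}\lesssim T\sqrt{N\log(1+N)}$ on $\Xi-\Xi$.

## 5. EXAMPLES

Take $z_i=1$ and one time-varying covariate with coefficient $\beta_1$. Let $\Xi$ be a small closed box on which Assumption 1 holds, and let $N\ge C\log T$.

The intercept is $\beta_0(u)=\theta_{00}+\theta_{01}b_0(u)$, and $\zeta$ is the standard normal quantile function. The slope is $\theta_{10}+\theta_{11}u$ in the first row of Table 1 and is constant in the others.

**Table 1. Order of the minimax root mean squared error**

| $b_0(u)$ | $\gamma(v)$ | Target | Error |
|---|---|---|---|
| $u$ | $\phi\zeta(v)$ | $\beta_1(u)$, any $u$ | $T^{-1}(N\log N)^{-1/2}$ |
| $-\log(1-u)$ | $\phi\zeta(v)$ | $\beta_1$ | $T^{-1}N^{-1/2}$ |
| $u^{1/\kappa}-(1-u)^{1/\kappa}$, $1<\kappa<2$ | $\phi\zeta(v)$ | $\beta_1$ | $T^{-1/\kappa}N^{-1/2}$ |
| $u^{1/2}-(1-u)^{1/2}$ | $\phi\zeta(v)$ | $\beta_1$ | $(NT\log T)^{-1/2}$ |
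| $\zeta(u)$ | $\phi(2v-1)$ | $\phi$ | $N^{-1}+N^{-1/2}T^{-1/4}$ |
| $-\log(1-u)$ | $\phi(2v-1)$ | $\phi$ | $N^{-1}+(NT)^{-1/2}$ |
| $u$ | $\phi(2v-1)$ | $\phi$ | $N^{-1}+\{NT\log(2+N/T)\}^{-1/2}$ |

In each row the target is a linear function of the $\lambda_k$ of its level, so (1) bounds $r_{N,T}$ from above. For the matching lower bound, change only $\theta_{10}$ in the first four rows. In the last three, change $\phi$ and $\theta_{00}$ by the same amount, which fixes $\tilde\beta$ and $\tilde\gamma(0)$.

The first row shows that Corollary 1 is sharp. If the effects were observed and the covariates were i.i.d., that model would have error of order $(NT)^{-1}$ (Chernozhukov and Hong, 2004). Not knowing the effects therefore costs a factor $\sqrt{N/\log N}$, which does not decrease with $T$.

In the fifth row, the error $N^{-1}$ available with observed effects is attained exactly when $N=O(\sqrt T)$. In the last two rows the threshold is $N=O(T)$.

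Theorem 2 also covers the two simulation designs of FBF. The optimal error for $\beta_1(0)$ is $T^{-1}N^{-1/2}$ in the first and $\{NT(T+\log N)\}^{-1/2}$ in the second. At interior quantiles it is $(NT)^{-1/2}$ in both, because the slope can change there while staying fixed at zero.

## 6. CONCLUSIONS

Under Assumption 1, the four ends of a two-level quantile function determine which functionals can be estimated faster than the usual rates, and by how much. The gains rely on correct specification of the endpoints, so they do not remove the practical case for integrated loss minimization. Our results do not cover unbounded densities, heavy tails or $T=2$, and they do not give exact constants.

## Appendix A - Proof of Theorem 1

The proof has three parts: a reformulation, the upper bound, and the lower bound.

### Part 1: Independent variables observed up to a shift

Drop the index $i$. Let $H=H(P_\xi,P_{\xi'})$, and let $H_X$ be the distance conditional on $X$, so that $H^2=\mathrm EH_X^2$. Given $X$, put $U_0=1-V$ and
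$$Q_0(u)=-z^\top\tilde\gamma(1-u),\qquad Q_t(u)=x_t^\top\tilde\beta(u)\quad(t\ge1),\qquad e_t=Q_t(U_t).$$
Then $Y_t=e_t-e_0$. Thus we observe the independent variables $e_0,\dots,e_T$ up to a common shift. Two ends face each other exactly when they are the lower end of some $Q_t$ and the upper end of some $Q_s$, $s\ne t$. By reflecting all the $e_t$, we may treat any given end as a lower end. The functions $q,\ell$ are always those of the variable at hand.

Under $\xi'$, $Q_t$ becomes $Q_t+D_t$. We write $D_t(k)$ for the value of $D_t$ at its singular end $k$, so $|D_t(k)|\lesssim h_k$. Set $\delta_0=\delta_\gamma$ and $\delta_t=\delta_\beta$ for $t\ge1$. Norms on a finite-dimensional space are equivalent, so
$$|D_t(1/2)|\lesssim\delta_t,\qquad|D_t'|\lesssim\delta_tq\asymp\delta_tQ_t'.\tag{2}$$
Since $\ell$ is bounded, the $e_t$ have uniformly exponential tails.

At a singular lower end $k$, put $Z_t=e_t-Q_t(0)$. Then $Z_t\asymp U_t^{1/\kappa_k}$ when $U_t\le1/2$, and
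$$\ell(U_t)\lesssim Z_t,\qquad|D_t(U_t)-D_t(k)|\lesssim\delta_tZ_t,\qquad\mathrm E(r+Z_t)^{-2}\asymp J_k(r)\quad(0<r\le C).\tag{3}$$
We write $\bar Z_t$ for the distance from a singular upper endpoint. The definition of $\rho$ gives
$$T\rho^2\le1,\qquad n_k\rho^{\kappa_k}\le1,\qquad n_k\rho^2J_k(\rho)\lesssim1.\tag{4}$$

### Part 2: Upper bound

Let $p_\tau$, $0\le\tau\le1$, be densities. Suppose that, for $y$ in a set $G$, $p_\tau(y)$ is continuous in $\tau$ and continuously differentiable where positive. Integrating $\partial_\tau\sqrt{p_\tau}$ gives
$$H^2(p_0,p_1)\le P_0(G^c)+P_1(G^c)+\tfrac14\int_0^1\mathrm E_\tau[(\partial_\tau\log p_\tau)^2\,1_G]\,d\tau.\tag{5}$$
If $f_\tau$ has quantile function $Q^\tau=Q+\tau D$, then at $y=Q^\tau(u)$,
$$\sigma:=\partial_y\log f_\tau=-\frac{(Q^\tau)''}{\{(Q^\tau)'\}^2},\qquad\partial_\tau\log f_\tau=-\frac{D'}{(Q^\tau)'}-D\sigma.\tag{6}$$

Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Put $u_k=\rho^{\kappa_k}/4$. Let $\chi_k(u)=\chi(u/u_k)$ at a lower end, with the mirror image at an upper end. We say that $t$ is *near* its end $k$ if $U_t$ is within $u_k$ of it.

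Let $\mathcal K=\{k:h_k\le c_1\rho\}$, with $c_1$ small. The derivatives of $\chi_k$ are supported where $\ell\asymp\rho$, so
$$|D_t(k)\chi_k'|+u(1-u)|D_t(k)\chi_k''|\lesssim(h_k/\rho)\,q.\tag{7}$$
Hence every function $Q=Q_t+\sum_{k\in\mathcal K}\tau_kD_t(k)\chi_k$, with $0\le\tau_k\le1$ and the sum over the ends of $Q_t$, satisfies
$$Q'\asymp q,\qquad|Q''|\lesssim q/\{u(1-u)\},\qquad|\sigma|\lesssim1/\ell.\tag{8}$$
These functions also satisfy
$$\sigma\ge-C/\rho\quad\text{near a singular lower end.}\tag{9}$$
For $u\le u_k/2$ this follows from $Q''\le C_0$ and $Q'\gtrsim1$. For $u_k/2\le u\le u_k$ it follows from (8).

Let $\bar Q_t$ be the function with all $\tau_k=1$. We compare $\bar Q_t$ first with $Q_t+D_t$, and then with $Q_t$.

**Step 1: From $\bar Q_t$ to $Q_t+D_t$.** Here we bound the distance between the laws of the $e_t$ themselves. Put $D=Q_t+D_t-\bar Q_t$. The bounds (8) hold along the segment.

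Let $G$ be the set of $y$ lying more than $2|D(k)|$ inside each singular endpoint of $\bar Q_t$. Along the segment, such $y$ stay more than $|D(k)|$ inside that endpoint. The density tends to zero at a regular end, so (5) applies. With (6), it bounds the squared distance by a multiple of
$$\sum_k|D(k)|^{\kappa_k}+\int_0^1(D'/q)^2\,du+\int_{\mathcal I}(D/\ell)^2\,du,$$
where $\mathcal I$ omits an interval of length $c|D(k)|^{\kappa_k}$ at each singular end. Each half of $(0,1)$, written as a lower half, falls under one of three cases.

- At a regular end, $|D|\lesssim\delta_t(1+|\log u|)$. The contribution is $O(\delta_t^2)$, because $\nu<1/2$.
- If $k\notin\mathcal K$, then $|D|\le|D(k)|+C\delta_t\ell$. The contribution is $O\{\delta_t^2+h_k^2J_k(h_k)\}$.
- If $k\in\mathcal K$, then $D(k)=0$ and $|D|\lesssim\delta_t\ell+h_k1\{u\ge u_k/2\}$. With (7), the contribution is $O\{\delta_t^2+h_k^2J_k(\rho)\}$.

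Squared Hellinger distance is subadditive over independent coordinates. Summing over $t$ gives at most a multiple of $T\delta_\beta^2+\delta_\gamma^2+\sum_k\omega_k(h_k)$.

**Step 2: From $Q_t$ to $\bar Q_t$.** We move one end $k\in\mathcal K$ at a time, letting $\tau=\tau_k$ run from 0 to 1. Take $k$ to be a lower end with $h_k>0$, and let $B$ be the set of indices of its level. Choose $h\asymp h_k$ with $\max_t|D_t(k)|\le h\le\rho$.

To justify differentiation, give the $U_t$ a density $\mu$ proportional to $\{1-\chi(u/\varepsilon)\}^2\{1-\chi((1-u)/\varepsilon)\}^2$. The laws converge in total variation as $\varepsilon\to0$, so a bound uniform in small $\varepsilon$ suffices. The density $f_{t,\tau}(y)$ of $e_t$ is now compactly supported and continuously differentiable in $(y,\tau)$.

The second identity in (6) still holds, but $\sigma$ gains the term $\mu'/(\mu Q')$ within $\varepsilon$ of the ends. This term is nonnegative at a lower end, so (9) persists. At a regular end its second moment is $O(\varepsilon^{1-2\nu})$. At singular ends we use $|\sigma|\lesssim1/\ell$ only at distance at least $ch$ from the endpoint, where the term vanishes for small $\varepsilon$.

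With $y_0=0$, the density of $Y$ is $p_\tau(y)=\int\prod_{t=0}^Tf_{t,\tau}(y_t+a)\,da$. Let $\sigma_t$ be $\sigma$ evaluated at $e_t$, and let $I_t$ indicate that $t$ is near $k$. By (6) and (7),
$$|\partial_\tau\log p_\tau|\lesssim h\sum_{t\in B}\mathrm E[I_t(\rho^{-1}+|\sigma_t|)\mid Y].\tag{10}$$

For $t\in B$, define
$$R_t=\min_{s\ne t}(Z_t+\bar Z_s),\qquad r_t=\min(R_t,c_2\rho).$$
The minimum is over indices with a singular upper end, and is infinite if there are none. Distances refer to the current endpoints, and $c_2$ is so small that $Z_t\le c_2\rho$ implies $I_t=1$. Both $R_t$ and $r_t$ are functions of $(Y,\tau)$.

Let $G$ be the set on which all $R_t\ge2h$ at $\tau=0$. For every $\tau$, all $R_t\ge h$ on $G$, and some $R_t<3h$ outside $G$. Let $K$ be the number of indices near a singular end, and let $S$ be the sum of $\sigma_j$ over the other indices.

Fix $Y\in G$ and integrate by parts in the common shift $a$. Since $r_t$ does not depend on $a$,
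$$\mathrm E\Big[\chi(2Z_t/r_t)\sum_{j=0}^T\sigma_j+\frac2{r_t}\chi'(2Z_t/r_t)\;\Big|\;Y\Big]=0.\tag{11}$$
The integrand vanishes unless $Z_t\le r_t/2$. In that case $I_t=1$, and every $j$ near an upper end has $\bar Z_j\ge r_t/2$, hence $|\sigma_j|\lesssim1/r_t$. Indices near a lower end obey (9). Therefore
$$\sum_j\sigma_j\ge|\sigma_t|-CK/r_t-|S|.$$
Where $\chi(2Z_t/r_t)<1$, we have $Z_t\ge r_t/4$, so $I_t|\sigma_t|\lesssim I_t/r_t$. Combining these facts with (11),
$$\mathrm E[I_t|\sigma_t|\mid Y]\lesssim\mathrm E[I_t(K/r_t+|S|)\mid Y].$$

Insert this in (10), and apply Jensen's inequality and Cauchy–Schwarz with $\sum_tI_t\le K$. By (5), the squared distance for this move is at most a multiple of
$$\sup_\tau\sum_{t\in B}\Big\{P(R_t<3h)+h^2\mathrm E[I_tKS^2]+h^2\mathrm E[I_tK^3r_t^{-2}1\{R_t\ge h\}]\Big\}.\tag{12}$$

*First term.* If $k'$ is the upper end of $s\ne t$, then
$$P(Z_t+\bar Z_s\le x)\lesssim x^{\kappa_k+\kappa_{k'}}.\tag{13}$$
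Since $h\le\rho$ and $\kappa_k+\kappa_{k'}\ge2$, summing over $s$ and using (4) gives $P(R_t<3h)\lesssim h^2\rho^{\kappa_k-2}$.

*Second term.* By (4), $K$ is a sum of independent indicators with bounded mean. Its moments are therefore bounded, also conditionally on any two of the $U_j$.

The summands $\sigma_j1\{j\text{ not near an end}\}$ of $S$ are independent. Their second moments add up to $O\{T+\sum_{k'}n_{k'}J_{k'}(\rho)\}=O(\rho^{-2})$. Each mean is a difference of two density values, which are $O(\rho^{\kappa_{k'}-1})$ at a singular end and zero at a regular one. The absolute means thus add up to $O(1/\rho)$, and every subsum has second moment $O(\rho^{-2})$.

Expand $K$ into its indicators, and note that an index near an end contributes nothing to $S$. This gives $\mathrm E[I_tKS^2]\lesssim\rho^{\kappa_k-2}$.

*Third term.* When $R_t\ge h$,
$$r_t^{-2}\lesssim\rho^{-2}+\sum_{s\ne t}(Z_t+\bar Z_s)^{-2}\,1\{h\le Z_t+\bar Z_s\le\rho\}.$$
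By (13) and a dyadic decomposition, summand $s$ has mean $O\{\log(1+\rho/h)\}$ if $k$ and $k'$ are both jumps, and $O(\rho^{\kappa_k+\kappa_{k'}-2})$ otherwise. Using the conditional moments of $K$ and (4), the expectation in the third term is $O\{\rho^{\kappa_k-2}+m_k\log(1+\rho/h)\}$.

Thus (12) is $O\{\omega_k(h_k)\}$. The triangle inequality completes the upper bound.

### Part 3: Lower bound

For any statistic $S$ and any number $a$, Cauchy–Schwarz gives
$$|\mathrm E_PS-\mathrm E_{P'}S|\le H(P,P')\{\|S-a\|_{L^2(P)}+\|S-a\|_{L^2(P')}\}.\tag{14}$$
We need four lemmas. The first is a quantitative form of the three-variable identification of Kotlarski (1967).

**Lemma 1.** *Given $X$ and distinct $s,t,j$, the squared Hellinger distance between the two laws of $(e_t-e_s,e_t-e_j)$ is at least $c\,\Gamma_{st}$, where $\Gamma_{st}=\iint\{D_t(u)-D_s(v)\}^2du\,dv$.*

*Proof.* The centered quantile functions of either level lie in a compact set of strictly increasing functions in a finite-dimensional space. We claim that, for some $M$,
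$$\max_{m\le M}\Big|\int(Q+D)^m-\int Q^m\Big|\ge\|D\|_2/M$$
whenever $Q$ and $Q+D$ are in this set.

Otherwise, take a counterexample for each $M$, and pass to a subsequence along which $Q$, $D$ and $D/\|D\|_2$ converge. If the limit of $D$ is nonzero, two different laws with exponential tails have the same moments, which is impossible. If it is zero, the limit of $D/\|D\|_2$ has norm one and is orthogonal to every polynomial in the limit $Q$. This is also impossible, because $Q$ is one-to-one and polynomials are dense in $L^2$ of a law with exponential tails. The claim follows.

For $m\ge2$, the $m$th cumulant of $e_t$ is the joint cumulant of $m-1$ copies of $e_t-e_s$ and one copy of $e_t-e_j$. By (14), the central moments of $e_t$ up to order $M$ therefore change by at most a multiple of the Hellinger distance. The same holds for those of $e_s$, and for $\mathrm E(e_t-e_s)$. Finally,
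$$\Gamma_{st}=\textstyle\|D_t-\int D_t\|_2^2+\|D_s-\int D_s\|_2^2+(\int D_t-\int D_s)^2.\qquad\blacksquare$$

**Lemma 2.** *For vectors $g=(g_z,g_w)$ and $g'=(g_z',g_w')$, put $h=|g_w|+|g_w'|+|g_z-g_z'|$ and $d_{st}=x_t^\top g-x_s^\top g'$.*

*(i) $|d_{st}|\lesssim h$, and the average of $d_{st}^2$ over $1\le s\ne t\le T$ has expectation at least $ch^2$.*

*(ii) With probability at least $c$, there are disjoint $A,B\subset\{1,\dots,T\}$ of size at least $cT$ such that the $d_{st}$, $s\in A$, $t\in B$, have one sign and modulus at least $ch$.*

*Proof.* The average equals
$$\{\bar x^\top(g-g')\}^2+g_w^\top\Sigma g_w+g_w'^\top\Sigma g_w'+\frac2{T-1}g_w^\top\Sigma g_w'.$$
As $T\ge3$, the last term is at most half the sum of the preceding two in modulus. Assumption 1(i) now gives (i).

By boundedness, with probability at least $c$, a fraction at least $c$ of the pairs have $|d_{st}|\ge c_3h$. Group the values $x_t^\top g$, and separately the values $x_s^\top g'$, into boundedly many intervals of length $c_3h/4$. Some pair of intervals contains $cT^2$ of these pairs. The two index sets have size at least $cT$ and are not the same singleton. They therefore have disjoint subsets of at least a third of their sizes. $\blacksquare$

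From now on we couple the two models by $e_t'=e_t+D_t(U_t)$.

**Lemma 3.** *Let $\delta_\beta$ be small enough, and let $A\subset\{1,\dots,T\}$ have $|A|\ge cT$. There is a shift-equivariant function $\hat a$ of $(e_s)_{s\in A}$ with $\|\hat a(e)\|_4\lesssim\rho$. Moreover, $\hat a(e')-\hat a(e)$ is within $\eta$ of $[\min_AD_s(u_*),\max_AD_s(u_*)]$, where $\eta$ depends only on $(U_s)_{s\in A}$ and $\|\eta\|_4\lesssim\rho\sqrt T\delta_\beta$.*

*Proof.* Put $Z_s=e_s-Q_s(u_*)$ and $n=|A|$. By (2), $|e_s'-e_s-D_s(u_*)|\le C\delta_\beta|Z_s|$. If $u_*=1/2$, take the average of $Z_s-\mathrm EZ_s$, with $\eta=C\delta_\beta n^{-1}\sum|Z_s|$.

Otherwise we may assume $u_*=0$. With sums over $j\le\lceil n/2\rceil$, define the weighted average of order statistics
$$F=\sum_jv_jZ_{(j)},\qquad v_j=\rho_A^2(n/j)^{2/\kappa_*},\qquad\rho_A^{-2}=\sum_j(n/j)^{2/\kappa_*}\asymp\rho^{-2}.$$
Take $\hat a=F-\mathrm EF$. As $F$ is monotone, equivariant and positively homogeneous, we can take $\eta=C\delta_\beta F$.

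We have $Z_s\lesssim U_s^{1/\kappa_*}\{1+|\log(1-U_s)|\}$. The moments of uniform order statistics then give $\|Z_{(j)}\|_4\lesssim(j/n)^{1/\kappa_*}$. By Cauchy–Schwarz, $\|F\|_4\lesssim\rho\sqrt T$, which bounds $\eta$.

Put $|\nabla F|^2=\sum_s\{U_s(1-U_s)\,\partial F/\partial U_s\}^2$. Hardy's inequality on each half of $(0,1)$ and the Efron–Stein inequality give $\operatorname{var}F\le16\,\mathrm E|\nabla F|^2$. The same inequality applied to $\hat a^2$ gives
$$\|\hat a\|_4^4\le(\operatorname{var}F)^2+64\,\|\hat a\|_4^2\,\big\||\nabla F|^2\big\|_2.$$
By (3), $|\nabla F|^2\lesssim\sum_jv_j^2Z_{(j)}^2$, whose $L^2$ norm is $O(\rho_A^2)$. Hence $\|\hat a\|_4\lesssim\rho$. $\blacksquare$

**Lemma 4.** *Let $0<h\le r$ and $0\le\delta\le1/2$. Let $Z_t\ge0$, $t\in B$, be independent of each other and of $(a,\eta)$, where $\eta\ge0$ and $\|a\|_4+\|\eta\|_4\le Cr$. Put $W_t=Z_t-a$, and suppose*
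$$|W_t'-W_t-M_t|\le\delta Z_t+\eta.$$
*Here the random variables $M_t$ all take values in $[ch,Ch]$, or all in $[-Ch,-ch]$. Let $H_W$ be the distance between the laws of $W$ and $W'$, and $L^2=\sum_t\mathrm E(r+Z_t)^{-2}$. Then*
$$hL\lesssim H_W(1+rL)+\delta|B|^{1/2}+\|\eta\|_4L.$$

*Proof.* Shift both $W$ and $W'$ by a large constant multiple of $r$. We may then assume that $-C'r\le a\le-Cr$ with probability at least $1/2$.

Put $\Psi(y)=1/(r+y_+)$, $\Psi_t=\Psi(Z_t)$ and $\Lambda=1+(|a|+\eta)/r$. We have
$$\Psi(y)-\Psi(y')=(y'_+-y_+)\Psi(y)\Psi(y').$$
Each of $W_t$, $W_t+M_t$ and $W_t'$ is at least $Z_t/2-Cr\Lambda$, so $\Psi$ is $O(\Lambda\Psi_t)$ at these points.

The differences $\Psi(W_t)-\Psi(W_t+M_t)$ have one sign. On the event above, their moduli are at least $ch\Psi_t^2$. Also,
$$|\Psi(W_t')-\Psi(W_t+M_t)|\lesssim\Lambda^2(\delta\Psi_t+\eta\Psi_t^2).$$
By independence, the means of $\sum\Psi(W_t)$ and $\sum\Psi(W_t')$ thus differ by at least
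$$chL^2-C\delta|B|^{1/2}L-C\|\eta\|_4L^2.$$

For $y=W_t$ or $W_t'$, we have $|\Psi(y)-\Psi_t|\lesssim\delta\Lambda\Psi_t+r\Lambda^2\Psi_t^2$. Furthermore,
$$\operatorname{var}\sum\Psi_t\le L^2,\qquad\Big\|\sum\Psi_t\Big\|_2\le|B|^{1/2}L,\qquad\Big\|\sum\Psi_t^2\Big\|_2\le L^2+L/r.$$
Both sums are therefore within $CL(1+rL+\delta|B|^{1/2})$ of $\mathrm E\sum\Psi_t$ in root mean square. Apply (14) and $H_W\le\sqrt2$. $\blacksquare$

We may assume that $H$ is below a small constant, since otherwise there is nothing to prove.

**Step 1: The regular terms.** Apply Lemma 2(i) to $g=\Delta\tilde\beta(u)$ and $g'=\Delta\tilde\beta(v)$, and integrate over $(u,v)$. The average of $\Gamma_{st}$ over $1\le s\ne t\le T$ has expectation at least a multiple of
$$\iint\{|\Delta\tilde\beta_w(u)|^2+|\Delta\tilde\beta_z(u)-\Delta\tilde\beta_z(v)|^2\}\,du\,dv\asymp\delta_\beta^2.$$
The equivalence holds by finite dimensionality, because $\Delta\tilde\beta_z(u_*)=0$.

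Since $\Gamma_{st}\lesssim\delta_\beta^2$, the average is at least $c\delta_\beta^2$ with probability at least $c$. On that event, averaging over permutations yields $\lfloor T/3\rfloor$ disjoint triples $(s,t,j)$ with $\sum\Gamma_{st}\gtrsim T\delta_\beta^2$. The triples are independent, and the affinity $1-H^2/2$ is multiplicative. Lemma 1 thus gives $H^2\gtrsim\min(1,T\delta_\beta^2)$.

Lemma 1 also gives $H^2\gtrsim\mathrm E\Gamma_{01}\ge c\delta_\gamma^2-C\delta_\beta^2$. Hence
$$\sqrt T\delta_\beta+\delta_\gamma\lesssim H.\tag{15}$$

**Step 2: A singular end.** Treat $k$ as a lower end, with $h_k>0$. In Lemma 2, take $g'=\Delta\tilde\beta(u_*)$. Take $g=\lambda_k(\Delta)$ at level 1 and $g=(-\lambda_k(\Delta),0)$ at level 2. Then $h\ge h_k$, because $g_z'=0$.

Work on the event of Lemma 2(ii), replacing $B$ by $\{0\}$ at level 2. In either case $|B|\asymp n_k$. The differences $D_t(k)-D_s(u_*)$, $s\in A$, $t\in B$, have one sign and modulus of order $h$.

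With $\hat a$ from Lemma 3, the residuals $W_t=e_t-Q_t(0)-\hat a(e)$, $t\in B$, are functions of $Y$. Let $W'_t$ be the same functions evaluated at $e'$. By (3) and Lemma 3, Lemma 4 applies with
$$r=h+\rho,\qquad\delta=C\delta_t,\qquad L^2\asymp n_kJ_k(h+\rho).$$
By (4), $\rho L\lesssim1$. Together with (15), this yields $hL\lesssim H_X(1+hL)+H$ on an event of probability at least $c$. Since $h^2J_k(h+\rho)$ is increasing,
$$H^2\gtrsim\min\{1,\ n_kh_k^2J_k(h_k+\rho)\}.\tag{16}$$

**Step 3: Two facing jumps.** Let $k,k'$ be facing jumps, with $k'$ at level 1, so that $\rho=1/T$. Put $\Phi(h)=h^2\log(1+\rho/h)$. Take $g$ as in Step 2 and $g'=\lambda_{k'}(\Delta)$, and obtain $h,A,B$ in the same way. We claim that
$$H^2\gtrsim\min\{1,\ n_kn_{k'}\Phi(h)\}.\tag{17}$$

If $h>\rho$, this follows from (16), since $n_kn_{k'}\Phi(h)\le n_kh$ and $h\lesssim h_k+h_{k'}$.

If $0<h\le\rho$, treat $k$ as the lower end and put
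$$Z=\min_{t\in B}Z_t+\min_{s\in A}\bar Z_s.$$
This is a function of $Y$. By (3) and (15), its value at $e'$ is $Z+M+O(HZ)$, where $M$ has a fixed sign and $|M|\asymp h$.

On $(0,c\rho)$, the two independent minima have densities of order $n_k$ and $n_{k'}$. The density of $Z$ at $x$ in this interval is thus at least $cn_kn_{k'}x$, and
$$\mathrm E(h+Z)^{-2}\gtrsim n_kn_{k'}\log(1+\rho/h).$$
Lemma 4, with the single variable $Z$, $r=h$ and $a=\eta=0$, proves (17).

If $k$ or $k'$ is the anchor, then $h\ge\max(h_k,h_{k'})$. Otherwise $k$ is at level 2, and the anchor is a jump facing $k'$. In that case we already have $H^2\gtrsim\min\{1,T^2\Phi(h_{k'})\}$. Moreover, $h_k\le h+h_{k'}$, so $\Phi(h_k)\le4\{\Phi(h)+\Phi(h_{k'})\}$. In both cases,
$$H^2\gtrsim\min\big[1,\ n_kn_{k'}\{\Phi(h_k)+\Phi(h_{k'})\}\big].$$
Summed over the facing pairs of jumps, the second entries give $\sum_kn_km_k\Phi(h_k)$. With (15) and (16), this proves Theorem 1. $\blacksquare$

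## Appendix B - Proof of Theorem 2

The passage from Hellinger bounds to risk bounds follows Le Cam (1973) and Ibragimov and Has'minskii (1981). We give the details to check uniformity in $T$.

Write $\|\cdot\|$ for $\|\cdot\|_{N,T}$. Since $\omega_k(h)/h$ is increasing, Theorem 1 has two consequences for the laws of the full sample under $\xi$ and $\xi'$.

(a) If $\|\xi'-\xi\|\le1$, their total variation distance is at most $C\|\xi'-\xi\|^{1/2}$.

(b) If $\|\xi'-\xi\|\ge R\ge1$, their affinity is at most $a_R=\exp\{-c\min(N,R)\}$.

**Part 1: Lower bound.** Choose $\Delta=\xi'-\xi$ attaining $r_{N,T}(\psi)$. By convexity, $\xi+c\Delta\in\Xi$. For small $c$, (a) shows that its law is within $1/2$ of that of $\xi$ in total variation. The two values of $\psi$ differ by $c\,r_{N,T}(\psi)$, and Le Cam's two-point bound gives (i).

**Part 2: Upper bound.** Let $p\ge1$ be the dimension of $\Xi$, $\pi$ the prior and $\Pi$ the posterior. Fix $\xi$, $R\ge1$ and $\varepsilon_0,\varepsilon_1\in(0,1]$. Put
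$$\mathcal S=\{\xi'\in\Xi:R<\|\xi'-\xi\|\le2R\},\qquad\mathcal S_0=\{\xi'\in\Xi:\|\xi'-\xi\|\le\varepsilon_0\}.$$

The set $\mathcal S$ contains an $\varepsilon_1$-net with at most $(CR/\varepsilon_1)^p$ points. Let $\varphi$ reject $\xi$ if some net point has a larger likelihood. By (a) and (b),
$$\mathrm E_\xi\varphi\le(CR/\varepsilon_1)^pa_R,\qquad\sup_{\xi'\in\mathcal S}\mathrm E_{\xi'}(1-\varphi)\le a_R+C\sqrt{\varepsilon_1}.$$

Let $\bar P$ be the average of the sample laws over $\mathcal S_0$. By (a), it is within $C\sqrt{\varepsilon_0}$ of the law under $\xi$. Letting $\varepsilon_0\to0$ shows, in particular, that $\Pi$ is defined almost surely. Bayes' formula gives
$$\mathrm E_{\bar P}[(1-\varphi)\Pi(\mathcal S)]\le\frac1{\pi(\mathcal S_0)}\int_{\mathcal S}\mathrm E_{\xi'}(1-\varphi)\,d\pi(\xi').$$

Contracting $\mathcal S$ towards $\xi$ shows that $\pi(\mathcal S)/\pi(\mathcal S_0)\le(2R/\varepsilon_0)^p$. Hence
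$$\mathrm E_\xi\Pi(\mathcal S)\lesssim(R/\varepsilon_1)^pa_R+\sqrt{\varepsilon_0}+(R/\varepsilon_0)^p(a_R+\sqrt{\varepsilon_1}).$$
With $\varepsilon_1=a_R^{1/(2p)}$ and $\varepsilon_0=\varepsilon_1^{1/(4p)}$, this is at most $CR^p\exp\{-c\min(N,R)\}$.

By (1), the diameter of $\Xi$ in $\|\cdot\|$ is $O(NT)$. Jensen's inequality and summation over $R=1,2,4,\dots$ give
$$\mathrm E_\xi\|\hat\xi-\xi\|^2\lesssim1+(NT)^{p+2}e^{-cN},$$
which is bounded when $N\ge C\log T$. Finally, $\Xi-\Xi$ is convex and contains both $0$ and $\hat\xi-\xi$. Therefore
$$|\psi(\hat\xi)-\psi(\xi)|\le r_{N,T}(\psi)\max(1,\|\hat\xi-\xi\|),$$
and (ii) follows. $\blacksquare$
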